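# PROJECTION IN A PSEUDOMETRIC AND THE LIMITS OF SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min\{f(x)-\langle c,x\rangle \mid x\in X\}$, where $X$ is a convex body in $R^n$ and $f$ is strongly convex with Lipschitz gradient. The set $X$ is accessed by projection in a fixed pseudometric whose null space has dimension $d$. The case $d=0$ is that of two-metric projection methods, and $d=n$ gives the linear subproblem of the Frank–Wolfe method. We show that on every $X$, for almost every $c$, accuracy $\varepsilon$ can be reached with $(15d+o(1))\ln(1/\varepsilon)$ projections. Our main result is a lower bound of the same order. For $d\ge4$ we construct a random convex body, with a fixed rule for breaking ties, on which every randomized method needs $\Omega(d\ln(1/\varepsilon))$ oracle calls, even if it also has an exact separation oracle. For each $f$ this happens for a set of vectors $c$ of positive measure. For $f=\frac12|x|^2$ and Gaussian $c$ it happens except with probability exponentially small in $d$. Thus projection in a true metric permits superlinear convergence on every body for almost every $c$, whereas for $n\ge4$ linear optimization and separation together do not.

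**Key words.** constrained optimization, two-metric projection, Frank–Wolfe method, superlinear convergence, oracle complexity

## 1. Introduction.

The two-metric methods of Gafni and Bertsekas [1], which grew out of the projected Newton method [2], apply to problems of the form

$$\begin{aligned}&\text{minimize } f(x)-\langle c,x\rangle\\ &\text{subject to } x\in X.\end{aligned}\tag{1}$$

In this paper $X\subset R^n$ is a convex body, that is, a compact convex set with nonempty interior. The Euclidean norm is $|\cdot|$, and we assume throughout:

(A) $f:R^n\to R$ is strongly convex with modulus $\nu>0$, and $\nabla f$ is Lipschitz continuous. By scaling, we take the Lipschitz constant to be 1.

The solution is denoted by $x(c)$. The linear term is displayed so that we can speak of almost every problem.

A two-metric method iterates

$$x_{k+1}=P(x_k-\alpha_kg_k),\tag{2}$$

where the projection $P$ is taken in a metric that suits $X$, and the direction $g_k$ is scaled in one that suits $f$. It is shown in [1] that convergence can be superlinear when $X$ is polyhedral and the solution is nondegenerate. It is also remarked in [1, § 5] that a pseudometric can make the projection cheaper, and that one may be used as long as it is a true metric on an affine set containing $X$.

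We ask what is lost when this proviso fails. Let $M$ be a symmetric positive semidefinite matrix whose null space has dimension $d$. Given $y\in R^n$, the *$M$-oracle* returns a solution of

$$\begin{aligned}&\text{minimize } \tfrac12\langle x,Mx\rangle-\langle y,x\rangle\\ &\text{subject to } x\in X.\end{aligned}\tag{3}$$

For $M=I$ this is the Euclidean projection, for which we reserve the symbol $P$ from now on. For $M=0$ it is the linear subproblem of Frank and Wolfe [3], which in multicommodity flow problems is a shortest path computation.

We also consider a strong form of separation. Let $x^\circ$ be a given interior point of $X$. Given $y\ne x^\circ$, the *boundary oracle* returns the point where the ray from $x^\circ$ through $y$ leaves $X$, together with a unit outer normal there. When a reply of either oracle is not unique, it is selected by a fixed rule.

A *method* is a measurable, possibly randomized procedure that is given $f,c,M,x^\circ$ and a ball containing $X$. It calls the oracles adaptively, and after $N$ calls it reports a point $x_N\in R^n$. All other computation is free. We say that it converges *superlinearly* if $|x_N-x(c)|^{1/N}\to0$.

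Our purpose is to determine the rate that can be guaranteed for almost every $c$. *For $d\ge4$, the number of calls per digit of accuracy is proportional to $d$, up to absolute constants, whatever $n$ and the conditioning of $f$ and $M$ may be.* The two halves of this statement are as follows.

* On every body, for almost every $c$, the $M$-oracle alone gives
$$\limsup_{N\to\infty}|x_N-x(c)|^{1/N}\le e^{-1/(15d)},\tag{4}$$
where the right side is read as zero if $d=0$ (Propositions 1 and 2).

* For $d\ge4$ there is a random body, with a specified rule for ties, on which every method using both oracles almost surely has
$$\liminf_{N\to\infty}|x_N-x(c)|^{1/N}\ge e^{-C/d}\tag{5}$$
for a set of $c$ of positive measure. Here $C$ is an absolute constant. For $f=\frac12|x|^2$ and Gaussian $c$, a bound of this kind holds for all $N$ at once, except with probability exponentially small in $d$ (Proposition 4).

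The second half is the main result. With $M=0$ it applies to every combination of Frank–Wolfe, column generation and cutting plane steps.

Later work on (2) has treated smooth nonlinear constraints [4], worst-case complexity under bound constraints [5], [6], and related Newton schemes under semismoothness [7]. For semialgebraic problems, Drusvyatskiy, Ioffe and Lewis [8] show that almost every $c$ gives the smooth local structure on which Newton-like methods rely. They also use a singular monotone function to show that general convex problems need not have this structure. That example does not address what an algorithm can achieve.

The closest lower bounds are the $\Omega(n\ln(1/\varepsilon))$ bound of Nemirovski and Yudin [9] for nonsmooth convex minimization, and its distributional form due to Braun, Guzmán and Pokutta [10]. Both concern a single oracle and a linear term fixed in advance. They leave open whether a set of linear terms of positive measure can remain hard at all accuracies. The standard lower bound for Frank–Wolfe methods [11] covers only the first $n$ calls. Reductions between oracles are developed in [12], and a recent lower bound for the weaker membership oracle is given in [13]. We know of no earlier bound of the form (5) for linear optimization and separation used together.

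Section 2 identifies problems on which each oracle is superlinear. It uses only classical tools, and it shows where a hard example must be sought. Section 3 proves (4) for $d\ge1$. Section 4 constructs the random body, § 5 states the lower bound, and § 6 applies it to nonsmooth minimization. The methods of §§ 2 and 3 are designed to count oracle calls and are not offered as practical algorithms.

## 2. The algorithmic map and superlinear convergence.

Put $v(c)=c-\nabla f(x(c))$, which is normal to $X$ at $x(c)$, and put $z(c)=x(c)+v(c)$. Robinson's normal map [14] is

$$F(z)=z-P(z)+\nabla f(P(z)).$$

We have $P(z(c))=x(c)$ and $F(z(c))=c$. By (A) the map $I-\nabla f$ has Lipschitz constant $1-\nu$, so $F$ is a bijection with

$$\nu|z-z'|\le|F(z)-F(z')|\le2|z-z'|.\tag{6}$$

In particular $x(c)$ and $v(c)$ are Lipschitz functions of $c$.

Call $c$ *regular* if $P$ and $F$ are differentiable at $z(c)$ and $z(c)$ is not on the boundary of $X$. Lipschitz maps of $R^n$ are differentiable almost everywhere and take null sets to null sets [15]. Hence almost every $c$ is regular. For such $c$, the matrix $F'(z(c))$ is nonsingular by (6).

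One oracle call at $y$ produces a point $\zeta(y)$ whose projection is known.

* If the $M$-oracle returns $x$, then $y-Mx$ is normal to $X$ at $x$. We set $\zeta(y)=x+y-Mx$.
* If the boundary oracle returns $b$ and the normal $u$, write $y=x^\circ+(1+r)(b-x^\circ)$. We set $\zeta(y)=b+ru$ if $r>0$, and $\zeta(y)=y$ if $y\in X$.

Thus one call evaluates $G(y)=F(\zeta(y))-c$, and by (6)

$$|P(\zeta(y))-x(c)|\le|G(y)|/\nu.\tag{7}$$

We apply to $G$ a difference Newton iteration of Steffensen type [16]:

$$y_{k+1}=y_k-D_kG(y_k),\tag{8}$$

where $D_k$ is the inverse of the forward difference matrix of $G$ at $y_k$ with increment $|G(y_k)|$.

For $M=I$, write $x_k=P(y_k)$, $d_k^+=y_k-x_k$ and $d_k=-G(y_k)$. Then $d_k+d_k^+$ is the negative gradient of the objective, and (8) gives $x_{k+1}=P(x_k+d_k^++D_kd_k)$. As in [1], a normal component is left unscaled and the remainder is scaled, although here $D_k$ need not be symmetric.

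PROPOSITION 1. *For regular $c$, let $J=P'(z(c))$.*

a) *There is a method using only the $M$-oracle that converges superlinearly whenever $c$ is regular and no nonzero $h$ satisfies $Jh=h$ and $Mh=0$.*

b) *There is a method using only the boundary oracle that converges superlinearly whenever $c$ is regular and $\operatorname{rank}J\ge n-1$.*

*Proof.* Let $\bar z=z(c)$. In the two cases define, respectively,

$$\Psi(z)=MP(z)+z-P(z),\qquad \Psi(z)=x^\circ+\big(1+\operatorname{dist}(z,X)\big)\big(P(z)-x^\circ\big).$$

The map $\Psi$ is continuous, is differentiable at $\bar z$, and satisfies $\Psi(\zeta(y))=y$. We first show that $\Psi'(\bar z)h=0$ implies $h=0$.

In case a) the equation is $MJh+h-Jh=0$. Firm nonexpansiveness of $P$ gives $\langle Jh,h-Jh\rangle\ge0$. Taking the inner product of the equation with $Jh$, we obtain $MJh=0$. Then $Jh=h$ and $Mh=0$, so $h=0$.

In case b), $\Psi$ is the identity on $X$, so we may assume $\bar z\notin X$. Let $u$ be the unit vector along $\bar z-P(\bar z)$. Then $Ju=0$, so $u$ spans the null space of $J$. Also $\langle u,Jh\rangle=0$, because $\langle u,P(\cdot)\rangle$ is maximal at $\bar z$. The equation is

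$$\langle u,h\rangle\big(P(\bar z)-x^\circ\big)+\big(1+\operatorname{dist}(\bar z,X)\big)Jh=0.$$

Since $\langle u,P(\bar z)-x^\circ\rangle>0$, it gives $\langle u,h\rangle=0$, then $Jh=0$, and so $h=0$.

Let $\bar y=\Psi(\bar z)$. By nonsingularity, $\bar z$ is isolated in $\Psi^{-1}(\bar y)$. This set is connected. In case a) it is an affine image of the solution set of (3). In case b) it is a point, or a translate of the intersection of a sphere with a pointed normal cone. Hence $\Psi^{-1}(\bar y)=\{\bar z\}$.

As $\zeta$ is locally bounded, it follows that $\zeta(y)\to\bar z=\zeta(\bar y)$ when $y\to\bar y$. The relation

$$y-\bar y=\Psi'(\bar z)(\zeta(y)-\bar z)+o(|\zeta(y)-\bar z|)$$

now shows that $\zeta$ has a nonsingular derivative at $\bar y$. So does $G$, and $G(\bar y)=0$.

Consequently $|G(y)|$ is comparable to $|y-\bar y|$ near $\bar y$, and the difference matrix tends to $G'(\bar y)$ as $y\to\bar y$. Iteration (8) therefore satisfies $|y_{k+1}-\bar y|=o(|y_k-\bar y|)$ when started near $\bar y$. Each step takes $n+1$ calls.

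Finally, run (8) from each point of a dense sequence, giving the $l$th run a share $2^{-l}$ of the calls. Halt a run if its step is undefined. Report $P(\zeta(y))$ for the point $y$ with the least $|G(y)|$ found so far. One of the runs converges superlinearly, and (7) completes the proof. Q.E.D.

Three consequences are worth noting. First, if $d=0$, then a) applies to every body and almost every $c$. Second, if $n=2$, then a) or b) applies to every regular $c$, even with $M=0$.

Third, on every body a) applies to a set of $c$ of positive measure. Indeed, $I-P$ is Lipschitz and maps onto $R^n$, so by the area formula [15] its derivative is nonsingular on a set of positive measure. Hence (5) cannot hold for almost every $c$.

A hard problem must have $J$ with eigenvalue 1 and with a null space of dimension at least 2. In other words, the solution must behave as if it lay on a face that is neither a vertex nor a facet.

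## 3. Rate of convergence with a singular metric.

A Euclidean projection can be computed from the $M$-oracle by solving a convex problem in $d$ variables. Doing this afresh for each projection would be too costly. The next proof carries the localization set from one projection to the next.

PROPOSITION 2. *Let $d\ge1$. There is a method using only the $M$-oracle that satisfies* (4) *on every convex body for almost every $c$.*

*Proof.* A linear change of variables and a rescaling of the objective preserve null sets and the limit in (4). We may therefore assume that $M$ is an orthogonal projector. Let $L=I-M$.

*Step 1: the inner problem.* For $w$ in the null space of $M$ define

$$\varphi_z(w)=\max_{x\in X}\left\{\langle w+Mz,x\rangle-\tfrac12|Mx|^2+\tfrac12|Lz-w|^2\right\}.\tag{9}$$

One call gives a maximizer $x$, and hence the value and a subgradient of the convex function $\varphi_z$. Put $\hat x=Lz-w+Mx$.

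Let $V(z)=\max_{x\in X}\{\langle z,x\rangle-\frac12|x|^2\}$. This function is convex with gradient $P(z)$. The expression in braces in (9) equals

$$\langle z,x\rangle-\tfrac12|x|^2+\tfrac12|Lz-w-Lx|^2.$$

For $w=L(z-P(z))$ it is maximized at $P(z)$, with value $V(z)$. For any $w$, comparing its values at the maximizer and at $P(z)$, and using strong concavity in $Mx$, gives

$$|\hat x-P(z)|^2\le2\big(\varphi_z(w)-V(z)\big)=:e_z(w)^2,\tag{10}$$

where $e_z\ge0$. In particular $\min\varphi_z=V(z)$.

The same strong concavity gives $\varphi_{z+h}(w)\le\varphi_z(w)+\langle\hat x,h\rangle+\frac12|h|^2$. Since $V(z+h)\ge V(z)+\langle P(z),h\rangle$, we obtain from (10)

$$e_{z+h}(w)\le e_z(w)+|h|.\tag{11}$$

*Step 2: the outer iteration.* Let $\delta=\nu/16$. A *trial* is specified by a rational point $z_0$, a rational matrix $D$ and a rational $\rho_0>0$. Put $\rho_k=\rho_0\delta^k$. Stage $k$ finds $\hat x_k$ with $|\hat x_k-P(z_k)|\le\delta^2\rho_k$, reports it, and sets

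$$r_k=z_k-\hat x_k+\nabla f(\hat x_k)-c,\qquad z_{k+1}=z_k-Dr_k.$$

The trial is abandoned unless $|r_k|\le\rho_k$ and $|z_{k+1}-z_k|\le\rho_k/2$. The method runs through an enumeration of all trials.

We have $|r_k-(F(z_k)-c)|\le\delta^2\rho_k$. By (6), a trial that is never abandoned therefore has $|\hat x_k-x(c)|=O(\delta^k)$.

Such a trial exists if $c$ is regular. With $\bar z=z(c)$, choose $D$ close to $F'(\bar z)^{-1}$ and $\rho_0$ small, so that $\|D\|\le2/\nu$ and

$$|z-\bar z-D(F(z)-c)|\le\tfrac\delta2|z-\bar z|\quad\text{whenever }|z-\bar z|\le\rho_0.$$

If $|z_k-\bar z|\le\rho_k/4$, then

$$|z_{k+1}-\bar z|\le\delta\rho_k/8+2\delta^2\rho_k/\nu=\rho_{k+1}/4,$$

and both tests are passed. So any $z_0$ within $\rho_0/4$ of $\bar z$ will do.

*Step 3: the number of calls.* Let $\Lambda_k=\{w\mid e_{z_k}(w)\le\rho_k\}$. Within a trial, (11) gives $\Lambda_{k+1}\subset\Lambda_k$. The points $z_k$ and the minimizers of $\varphi_{z_k}$ stay bounded, and these functions are uniformly Lipschitz on bounded sets. Hence $\Lambda_k$ contains a $d$-dimensional ball of radius $a\rho_k^2$, with $a>0$ independent of $k$.

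Stage $k$ begins with a compact convex set $S_k\supset\Lambda_k$. By (10), the given ball containing $X$ supplies $S_0$. Apply the center of gravity method [9] to $\psi=2\varphi_{z_k}$ on $S_k$. By Grünbaum's theorem [17], each cut leaves at most a fraction $1-1/e$ of the volume.

After $t$ calls, let $\psi_t^*$ be the least value found, and let $\hat\psi_t$ be the maximum of the $t$ affine minorants. Stop when

$$\psi_t^*-\min_{S_k}\hat\psi_t\le\delta^4\rho_k^2.\tag{12}$$

This is an accuracy certificate of the kind studied in [18]. By (10), the best point found then yields the required $\hat x_k$.

Suppose (12) fails after $t$ calls, and let

$$S_k^t=\{w\in S_k\mid\hat\psi_t(w)\le\psi_t^*+\rho_k^2\}\supset\Lambda_k.$$

Shrink $S_k^t$ by the factor $\delta^4/2$ toward a minimizer of $\hat\psi_t$ on $S_k$. On the resulting set $\hat\psi_t<\psi_t^*$, so none of it has been cut off. Therefore

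$$(\delta^4/2)^d\operatorname{vol}S_k^t\le(1-1/e)^t\operatorname{vol}S_k.\tag{13}$$

Since $\operatorname{vol}\Lambda_k>0$, the stage ends, say after $t_k+1$ calls. We take $S_{k+1}=S_k^{t_k}$, with the convention $S_k^0=S_k$.

Multiplying the inequalities (13) over the stages and using the ball inside $\Lambda_k$, we find

$$\ln\frac e{e-1}\sum_{l\le k}t_l\le dk\left(\ln\frac2{\delta^4}+2\ln\frac1\delta\right)+O(1).$$

Since $\delta\le1/16$, stages $0,\dots,k$ take at most $15dk\ln(1/\delta)+O(1)$ calls. Only finitely many calls precede the first trial that is never abandoned, and (4) follows. Q.E.D.

## 4. A random constraint set.

We first build a body in $R^3$ from a concave-convex function, using the classical correspondence between saddle functions and convex sets [19, § 33]. We then join many independent copies.

Let $\theta=15^{-6}$. For $j\ge1$, divide $[0,1]^2$ into closed squares of side $15^{-j}$, called *cells of level $j$*. Divide each cell $Q$ into nine equal squares. Let $w_Q$ be the continuous function that vanishes outside $Q$, is bilinear on each of the nine squares, and has the following values at their vertices:

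* $-1$ at the lower left corner of the central square;
* $+1$ at the upper right corner of the central square;
* $0$ at all other vertices.

Let $Q^*$ be the cell of level $j+1$ that occupies the relative position $[8/15,9/15]^2$ in $Q$. In coordinates $(\bar\alpha,\bar\beta)\in[0,1]^2$ on the central square,

$$w_Q=\bar\alpha+\bar\beta-1,\qquad Q^*=[3/5,4/5]^2,\qquad w_Q\ge1/5\ \text{ on }Q^*.\tag{14}$$

Let $q_j$ be the piecewise linear function on $[0,1]$ that takes the value $k^2$ at the node $k/(3\cdot15^j)$. Given a sign $\xi_Q=\pm1$ for each cell, define

$$K(\alpha,\beta)=\sum_{j\ge1}\theta^j\Big[q_j(\beta)-q_j(\alpha)+\sum_{Q\text{ of level }j}\xi_Qw_Q(\alpha,\beta)\Big].\tag{15}$$

Each bracket is the bilinear interpolant of its nodal values. Along a grid line, the inner sum vanishes except possibly at every third node, so its second differences have absolute value at most 2. Those of $q_j$ equal 2. Hence *$K$ is concave in $\alpha$ and convex in $\beta$.*

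The $j$th bracket and its partial slopes are bounded by $18\cdot225^j$. Hence $|K|\le1$, and $K$ has Lipschitz constant at most 1 in each variable.

The next lemma is the reason for the shape of $w_Q$. It says that the sign which makes a maximum as large as possible also keeps the maximizer out of $Q^*$. Its proof is given in Appendix A.

LEMMA 1. *Fix all signs except $\xi_Q$ and the signs of the cells contained in $Q^*$, and call the latter inner signs. Fix $\beta\in[0,1]$ and $\sigma\in R$, and consider*

$$\max_{0\le\alpha\le1}\{K(\alpha,\beta)+\sigma\alpha\}.$$

*There is a value of $\xi_Q$ for which the following hold.*

a) *For every choice of the inner signs, the maximum equals its largest value over all choices of $\xi_Q$ and the inner signs.*

b) *The set of maximizers does not depend on the inner signs, and $(\alpha,\beta)\notin Q^*$ for each maximizer $\alpha$.*

*The same is true of $\max_{0\le\beta\le1}\{s\beta-K(\alpha,\beta)\}$ for fixed $\alpha\in[0,1]$ and $s\in R$.*

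Define the convex body

$$Z=\{(\alpha,s,t)\mid0\le\alpha\le1,\ |s|\le1,\ t\ge-3,\ \ t+\beta s\le K(\alpha,\beta)\ \ \forall\beta\in[0,1]\}.$$

It contains the rectangle $[0,1]\times[-1,1]\times\{-3\}$. For $\beta\in[0,1]$, the maximizers of $\sigma\alpha+\beta s+t$ over $Z$ are the points

$$\big(\alpha,\ s,\ K(\alpha,\beta)-\beta s\big),\tag{16}$$

where $\alpha$ maximizes $K(\alpha,\beta)+\sigma\alpha$ and $s\in[-1,1]$ is a subgradient of $K(\alpha,\cdot)$ at $\beta$.

Now let $d\ge4$ and $m=\lfloor d/4\rfloor$. Choose orthonormal coordinates $x=(x^0,x^1,\dots,x^m)$ such that the *blocks* $x^1,\dots,x^m\in R^4$ lie in the null space of $M$. Construct $K_i$ and $Z_i$ for $i=1,\dots,m$, with all signs independent and uniform. Let

$$Y_i=\{\mu(1,\alpha,s,t)\mid\mu\ge0,\ (\alpha,s,t)\in Z_i\},$$

and write points of $Y_i$ as $x^i=\mu_i(1,\alpha_i,s_i,t_i)$. Our random body is

$$X=\Big\{x\ \Big|\ x^0\in[-1,1]^{n-4m},\ \ x^i\in Y_i\ \ (1\le i\le m),\ \ \sum_i\mu_i\le3m\Big\}.\tag{17}$$

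The interior point $x^\circ$ has $x^0=0$ and all blocks equal to $(1,\frac12,0,-2)$. Replacing each $Z_i$ by $[0,1]\times[-1,1]\times[-3,2]$ in this construction gives a fixed polytope $\Pi\supset X$. The method is given a fixed ball containing $\Pi$.

Both oracles have the following form, which also specifies the rule for ties. Each index $i=0,\dots,m$ makes a *bid* and proposes a reply, and the least index with the highest bid wins. Index 0 involves no signs, and index $i\ge1$ involves only those of $K_i$.

*The $M$-oracle.* Problem (3) splits into a problem in $x^0$, which is answered by any fixed rule, and the maximization of $\sum_{i\ge1}\langle y^i,x^i\rangle$. The feasible set of the latter is the convex hull of the origin and the sets $3m(\{1\}\times Z_i)$, each placed in its own block. Index 0 bids zero and proposes the origin. Index $i$ bids the maximum over its own set, and proposes the maximizer that is lexicographically least in $(t,\alpha,s)$.

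*The boundary oracle.* Let $\tau_0$ be the time at which the ray $x^\circ+\tau(y-x^\circ)$ leaves $\Pi$. For $\tau<\tau_0$ we have $\mu_i>0$ and $0<\alpha_i<1$ along the ray, and we put

$$\Phi_i(\tau)=\max_{0\le\beta\le1}\{t_i+\beta s_i-K_i(\alpha_i,\beta)\}.\tag{18}$$

This function is continuous, and $\Phi_i(0)<0$. Let $\tau_i$ be its first zero, or $\tau_0$ if it has none. The ray leaves $X$ at time $\min_{0\le i\le m}\tau_i$, and index $i$ bids $-\tau_i$.

Index 0 proposes the normal of the first active facet of $\Pi$ in a fixed order. If $\tau_i<\tau_0$, let $\beta$ be the least maximizer in (18) at time $\tau_i$, and let $\kappa$ be the least supergradient of $K_i(\cdot,\beta)$ at $\alpha_i$. The inequality

$$t+\beta s\le K_i(\alpha_i,\beta)+\kappa(\alpha-\alpha_i)$$

holds on $Z_i$. After multiplication by $\mu$ it defines a supporting halfspace of $Y_i$, and index $i$ proposes its normal.

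By a *chain* we mean a finite, possibly empty, sequence of cells with $Q_{l+1}\subset Q_l^*$. The next result says that an oracle call uncovers only a bounded number of chain signs on average, however many blocks there are. The reduction of a maximum over blocks to the guessing of a string follows [9], [10]. Lemma 1 makes it work for two dual oracles at once and at any location in the square.

PROPOSITION 3. *Choose a chain in each block, with $T$ cells in all. Let the signs of these cells be independent and uniform, and fix all other signs. A procedure that makes at most $T/8$ calls to the two oracles guesses all $T$ signs with probability at most $2e^{-T/16}$.*

*Proof.* We may assume that the procedure is deterministic. We answer its calls while revealing the signs of each chain in order. The *best bid* of an index is its largest bid over all values of the unrevealed signs. We claim:

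(U) Suppose block $i$ has an unrevealed sign and its best bid exceeds the bid of index 0. Then its next sign has a *favorable* value, for which its bid equals its best bid and its reply does not depend on the later signs.

For the $M$-oracle, consider the last three coordinates of $y^i$. If the last one is nonpositive, the selected maximizer has $t=-3$ and involves no signs. Otherwise, scale them to $(\sigma,\beta,1)$.

If $\beta\in[0,1]$, then (U) follows from (16) and Lemma 1. Indeed, subgradients at a point outside the closed set $Q^*$ do not depend on the inner signs. If $\beta>1$, the maximizers are those for $\beta=1$ that have $s=1$. If $\beta<0$, they are those for $\beta=0$ that have $s=-1$. These involve only $K_i(\cdot,1)$ or $K_i(\cdot,0)$, which contain no signs.

For the boundary oracle, let $\tau<\tau_0$ be the least possible value of $\tau_i$. The largest possible value of $\Phi_i(\tau)$ is then zero. By the last assertion of Lemma 1, one value of the next sign makes $\Phi_i(\tau)=0$ for all later signs, with the same $\beta$ and $\kappa$. For this value $\tau_i=\tau$, which proves (U).

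To answer a call, take the least index with the highest best bid. If it is 0, or a block with no unrevealed signs, then it wins and the reply is determined. Otherwise reveal its next sign. If that sign has the favorable value, one such value having been designated in advance, then the block wins and the reply is determined. If not, repeat.

Each revealed sign is favorable with conditional probability $1/2$, and each call reveals at most one favorable sign. If at least $T/2$ signs are revealed, then at most $T/8$ of the first $\lceil T/2\rceil$ are favorable. By Hoeffding's inequality this has probability at most $e^{-T/16}$.

Otherwise more than $T/2$ signs are unrevealed. They are still independent and uniform, because all replies are functions of the revealed signs. The guess is then correct with probability at most $2^{-T/2}\le e^{-T/16}$. Q.E.D.

## 5. The lower bound.

We can now state the main result.

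PROPOSITION 4. *There are absolute constants $C,\gamma>0$ with the following property. Let $d\ge4$, let $X$ be the random body* (17) *with the oracles of § 4, and consider any method using the two oracles.*

a) *Let $f(x)=\frac12|x|^2$, and let $c$ be a standard Gaussian vector independent of $X$. With probability at least $1-3e^{-\gamma d}$,*

$$|x_N-x(c)|\ge\gamma\sqrt d\;e^{-CN/d}\qquad\forall N\ge0.\tag{19}$$

b) *Let $f$ be any function satisfying* (A). *For each realization of $X$ there is a set $H(X,f)\subset R^n$ of positive Lebesgue measure, which does not depend on the method. For almost every $X$ and almost every $c\in H(X,f)$, inequality* (5) *holds with probability one.*

The proof is given in Appendix B. Its outline is as follows. The solution and its normal vector select a point $(\alpha_i,\beta_i)$ in each block. The signs of levels below $p$ locate that point to within a few cells of level $2p$. For many problems the point lies in $Q^*$ for a fixed proportion of the cells $Q$ in between, and these cells form a chain. An accurate solution determines the signs of the chain, so Proposition 3 applies.

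A method is allowed to know the distribution of $X$. Given $f$ and any countable family of methods, part b) provides a single body on which all of them obey (5). The proof also allows $M$ to change from call to call, provided it always vanishes on the block coordinates.

The constants produced by the proof are very poor, so part a) is informative only for large $d$. The proposition does not cover $d=1,2,3$, nor oracles that return an entire face or normal cone.

## 6. Nonsmooth convex minimization.

The search for a superlinearly convergent method based on function values and subgradients has a long history, recounted in [20]. Positive results rely on additional structure, such as sharpness and semismoothness [21]. One might hope that a generic linear perturbation makes structure unnecessary. Proposition 4 shows that it does not.

Take $M=0$ and $n\ge4$, and let $h_X$ be the support function of (17). Consider

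$$\text{minimize } h_X(v)+\tfrac12|v|^2-\langle c,v\rangle,\qquad v\in R^n.\tag{20}$$

The reply $x$ of the $M$-oracle at $v$ is a subgradient of $h_X$, and $h_X(v)=\langle v,x\rangle$. The solution of (20) is $c-P(c)$. Any estimate $v_N$ of it therefore gives the estimate $c-v_N$ of $P(c)$, with the same error.

It follows that every method using these values and subgradients obeys (19) with $d=n$, for Gaussian $c$, with probability at least $1-3e^{-\gamma n}$. For every $n\ge4$ it also almost surely obeys (5) on a set of $c$ of positive measure. The order $n\ln(1/\varepsilon)$, which the center of gravity method attains in the worst case [9], cannot be improved by discarding a null set of linear terms.

## Appendix A.

*Proof of Lemma* 1. Let $Q$ have level $j$, write $Q^*=I_1\times I_2$, and put $g(\alpha)=K(\alpha,\beta)+\sigma\alpha$. If $\beta\notin I_2$, the inner signs do not affect $g$, and we choose the value of $\xi_Q$ that gives the larger maximum.

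Let $\beta\in I_2$. Outside the interior of $I_1$, the function $g$ does not depend on the inner signs. Let $g^*$ be its maximum there, taken also over $\xi_Q=\pm1$. It suffices to prove that $g<g^*$ on $I_1$ for all signs. The value of $\xi_Q$ that attains $g^*$ then has properties a) and b).

Use the coordinates of (14) on the central square of $Q$. Apart from $\theta^j\xi_Qw_Q$, the terms of (15) of level at most $j$ are affine in $\alpha$ there. For $l>j$, the side of this square consists of $15^{l-j}$ mesh intervals of $q_l$, so $q_l$ differs from its chord by at most $225^{l-j}/4$. The signed sum at level $l$ has absolute value at most 1. Hence

$$g=\ell(\bar\alpha)+\theta^j\xi_Q(\bar\alpha+\bar\beta-1)+\eta,\qquad|\eta|\le\sum_{l>j}\theta^l225^{l-j}<\frac{\theta^j}{100},\tag{A.1}$$

where $\ell$ is affine and depends neither on $\xi_Q$ nor on the inner signs.

Evaluating (A.1) at $\bar\alpha=0$ with $\xi_Q=-1$, and at $\bar\alpha=1$ with $\xi_Q=1$, gives

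$$g^*\ge\ell(0)+\theta^j(1-\bar\beta)-\frac{\theta^j}{100},\qquad g^*\ge\ell(1)+\theta^j\bar\beta-\frac{\theta^j}{100}.$$

Combine these with weights $1-\bar\alpha$ and $\bar\alpha$, and subtract (A.1). For $\bar\alpha,\bar\beta\in[3/5,4/5]$ and any signs we obtain

$$g^*-g\ge\theta^j\Big[2(1-\bar\alpha)(1-\bar\beta)-\frac1{50}\Big]\ge\theta^j\Big[\frac2{25}-\frac1{50}\Big]>0.$$

For the last assertion, observe that $(\beta,\alpha)\mapsto-K(\alpha,\beta)$ is again of the form (15), with the cells transposed and the signs reversed. Transposition commutes with $Q\mapsto Q^*$. Q.E.D.

## Appendix B.

We prove Proposition 4 by means of four lemmas.

Call level $j$ *good* for $(\alpha,\beta)\in[0,1)^2$ if the $(j+1)$st digits of $\alpha$ and $\beta$ in base 15 are both 8. The point then lies in $Q^*$, where $Q$ is its cell of level $j$. When assigning a point to a cell we use half-open cells.

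For a uniform point, the levels are good independently with probability $1/225$. By Hoeffding's inequality there is an absolute constant $p_0\ge2$ such that the set

$$E=\{(\alpha,\beta)\mid\text{for every integer }p\ge p_0,\text{ at least }p/450\text{ levels in }[p,2p)\text{ are good}\}$$

has measure at least $1/2$. Note that $E\subset(0,1)^2$.

Call block $i$ *hard* if the solution and its normal vector have the form

$$x^i(c)=\mu_i(1,\alpha_i,s_i,t_i),\qquad v^i(c)=\lambda_i(\omega_i,\sigma_i,\beta_i,1),$$

with $\mu_i,\lambda_i\in[1,2]$ and $(\alpha_i,\beta_i)\in E$. In a hard block, $(\alpha_i,s_i,t_i)$ maximizes $\sigma_i\alpha+\beta_is+t$ over $Z_i$. By (16), and since $0<\alpha_i<1$,

$$t_i+\beta_is_i=K_i(\alpha_i,\beta_i),\qquad|\sigma_i|\le1.\tag{B.1}$$

By the *Euclidean case* we mean $f=\frac12|x|^2$ with $\sum_{i\ge1}|c^i|^2\le8m$. In this case the projections of the $c^i$ on the cones $Y_i$ satisfy $\sum\mu_i\le\sqrt8\,m<3m$, so they are the blocks of $x(c)$. In particular $x^i(c)$ is orthogonal to $v^i(c)$. For a hard block this gives $|\omega_i|\le2$, and therefore

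$$|x^i(c)|^2\le28,\qquad|v^i(c)|^2\le28,\qquad|c^i|^2\le56.\tag{B.2}$$

LEMMA B.1. *Fix all signs.*

a) *The set $H(X,f)$ of vectors $c$ for which all blocks are hard has positive measure.*

b) *Let $c^i$ be standard Gaussian in $R^4$. Its projection on $Y_i$, with the associated normal vector, satisfies the conditions for a hard block with probability at least $\pi_0$, where $\pi_0>0$ is an absolute constant.*

*Proof.* Take $\mu,\lambda\in[1,2]$ and $(\alpha,\beta)\in E$. Let $s$ be a subgradient of $K_i$ in $\beta$ at this point, and let $\kappa$ be a supergradient in $\alpha$. Put

$$x^i=\mu\big(1,\alpha,s,K_i(\alpha,\beta)-\beta s\big),\qquad v^i=\lambda\big(\kappa\alpha-K_i(\alpha,\beta),-\kappa,\beta,1\big).$$

Then $x^i\in Y_i$, and $v^i$ is normal to $Y_i$ at $x^i$. Make such a choice in every block, and take $x^0$ in the open cube and $v^0=0$. The vector $c=\nabla f(x)+v$ has solution $x$ and belongs to $H(X,f)$.

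Consider the map that sends $c$ to $x^0(c)$, the first two coordinates of each $x^i(c)$, and the last two coordinates of each $v^i(c)$. It is a Lipschitz map of $R^n$ into itself. The image of the Borel set $H(X,f)$ contains $(-1,1)^{n-4m}\times W^m$, where

$$W=\{(\mu,\mu\alpha,\lambda\beta,\lambda)\mid\mu,\lambda\in[1,2],\ (\alpha,\beta)\in E\}$$

has measure at least $1/2$. Thus $H(X,f)$ is not a null set.

For projection on one cone, the corresponding map of $R^4$ has Lipschitz constant 1, by firm nonexpansiveness. The set of $c^i$ in b) therefore has Lebesgue measure at least $1/2$. By the computation giving (B.2) it lies in a fixed ball, on which the Gaussian density is bounded below. Q.E.D.

In the remaining lemmas $f$ and $c$ are fixed. We omit the argument $c$ and use primes for a second choice of signs.

LEMMA B.2. *There is a constant $\Gamma$, independent of $p$ and of the signs, with the following property. If two choices of signs agree at all levels below $p$, and block $i$ is hard for both, then*

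$$\max\{|\alpha_i-\alpha_i'|,\ |\beta_i-\beta_i'|\}\le\Gamma\,15^{-3p}.$$

*In the Euclidean case one may take $\Gamma=18$.*

*Proof.* In every block $|K_l-K_l'|\le3\theta^p$. Lowering $t$ by this amount, but not below $-3$, maps each of $Z_l,Z_l'$ into the other. Hence $X$ and $X'$ are within Hausdorff distance $9m\theta^p$. The optimality conditions give

$$\nu|x-x'|^2\le\langle v,x'-x\rangle+\langle v',x-x'\rangle\le|v|\operatorname{dist}(x',X)+|v'|\operatorname{dist}(x,X').$$

The vectors $v,v'$ are bounded by the maximum of $|c-\nabla f|$ on $\Pi$, and $|v-v'|\le|x-x'|$. Both differences are therefore $O(\theta^{p/2})=O(15^{-3p})$.

In the Euclidean case, apply the same inequality to the cone $Y_i$ alone. With (B.2) it gives $|x^i-x'^i|^2=|v^i-v'^i|^2\le72\theta^p$.

Finally, $\mu_i,\lambda_i\ge1$ implies $|\alpha_i-\alpha_i'|\le2|x^i-x'^i|$ and $|\beta_i-\beta_i'|\le2|v^i-v'^i|$. Q.E.D.

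A cell $R$ of level $2p$ determines which levels in $[p,2p)$ are good for its points. The cells of those levels that contain $R$ form a chain, which we call the *chain of $R$*.

LEMMA B.3. *Suppose block $i$ is hard for two choices of signs, and that $(\alpha_i,\beta_i)$ and $(\alpha_i',\beta_i')$ lie in the same cell $R$ of level $2p$. Suppose the signs of block $i$ differ, but only on the chain of $R$. Then $|x^i-x'^i|>2\theta^{2p}$.*

*Proof.* Let $j<2p$ be the first level at which the signs differ. By symmetry, assume that the unprimed sign is $+1$. By (14),

$$K_i(\alpha_i,\beta_i)-K_i'(\alpha_i,\beta_i)\ge\tfrac25\theta^j-2\sum_{l>j}\theta^l\ge\tfrac15\theta^{2p-1}.$$

Feasibility of $x'$ gives

$$t_i'+\beta_is_i'\le K_i'(\alpha_i,\beta_i)+|\alpha_i-\alpha_i'|.$$

Together with (B.1), these inequalities yield

$$\tfrac15\theta^{2p-1}\le|t_i-t_i'|+|s_i-s_i'|+|\alpha_i-\alpha_i'|\le8|x^i-x'^i|.$$

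The last step uses $\mu_i\ge1$, $|t_i'|\le3$ and $|s_i'|,|\alpha_i'|\le1$. Since $\theta<1/80$, the lemma follows. Q.E.D.

LEMMA B.4. *Let $1\le k\le m$ and $p_1\ge p_0$ be integers with $15^{p_1}>\Gamma$, and put $p(N)=p_1+\lceil3600N/k\rceil$. For any method, except with probability at most*

$$6\cdot8^m\exp(-kp_1/7200),\tag{B.3}$$

*there are, for every $N\ge0$, fewer than $k$ hard blocks with $|x_N^i-x^i|\le\theta^{2p(N)}$.*

*Proof.* Fix $N$ and let $p=p(N)$. Condition on the internal randomness of the method and on all signs of levels below $p$.

Consider all choices of the remaining signs that make block $i$ hard. By Lemma B.2, the resulting points $(\alpha_i,\beta_i)$ differ by less than $15^{-2p}$ in each coordinate. They therefore lie in at most four cells of level $2p$, which we call *candidates*. The chain of each candidate has at least $p/450$ cells.

Choose $k$ blocks and a candidate for each. There are at most $2^m4^k\le8^m$ ways to do this. The chosen chains have $T\ge kp/450\ge8N$ cells in all. Condition further on all signs outside these chains.

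Consider the event that each chosen block is hard, has $(\alpha_i,\beta_i)$ in its chosen candidate, and satisfies $|x_N^i-x^i|\le\theta^{2p}$. By Lemma B.3, a given vector $x_N$ is compatible with this event for at most one assignment of the $T$ signs. Whenever the event occurs, $x_N$ therefore identifies those signs. By Proposition 3 its probability is at most

$$2e^{-T/16}\le2\exp(-kp_1/7200)\,e^{-N/2}.$$

Summing over the choices and over $N\ge0$ gives (B.3). Q.E.D.

*Proof of Proposition* 4. Note that $m\ge d/7$ and

$$\theta^{2p(N)}\ge\theta^{2p_1+2}\,\theta^{7200N/k}.\tag{B.4}$$

a) Let $k=\lceil\pi_0m/4\rceil$. Choose an absolute constant $p_1\ge p_0$ so large that (B.3) is at most $e^{-m}$ for all $m\ge1$. We exclude three events.

* The inequality $\sum_{i\ge1}|c^i|^2\le8m$ fails. By the chi-square tail bound, this has probability at most $e^{-2m(1-\ln2)}$.
* Fewer than $\pi_0m/2$ of the independent vectors $c^i$ have the property in Lemma B.1b). By the Chernoff bound, this has probability at most $e^{-\pi_0m/8}$.
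* We are in the Euclidean case and the conclusion of Lemma B.4 fails. Applying that lemma for each $c$ with $\Gamma=18$, we see that this has probability at most $e^{-m}$.

For a suitable absolute $\gamma>0$, each of these probabilities is at most $e^{-\gamma d}$. Outside the three events, for every $N$, at least

$$\pi_0m/2-(k-1)\ge\pi_0m/4$$

blocks have error greater than $\theta^{2p(N)}$. Hence $|x_N-x(c)|\ge(\pi_0m/4)^{1/2}\,\theta^{2p(N)}$. After decreasing $\gamma$ if necessary, (B.4) gives (19).

b) Take the set $H(X,f)$ of Lemma B.1a). Fix $c$, apply Lemma B.4 with $k=m$, and let $p_1\to\infty$. Since (B.3) tends to zero, with probability one the conclusion of the lemma holds for some $p_1$.

If in addition $c\in H(X,f)$, then for every $N$ some block has error greater than $\theta^{2p(N)}$. By (B.4),

$$\liminf_{N\to\infty}|x_N-x(c)|^{1/N}\ge\theta^{7200/m}\ge e^{-C/d}$$

for an absolute constant $C$. Fubini's theorem, applied to $c$, the signs and the internal randomness of the method, completes the proof. Q.E.D.
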